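# Neuron Alignment Preserves Linear Speedup: Sharper Stationarity Bounds for Fisher-Weighted Model Merging in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-merging methods for federated learning (FL) permute the neurons of each client model and then average with Fisher weights. For FedFiOT, Nguyen et al. (2026) proved a stationarity bound that pays for both operations. Alignment contributes an error that is linear in the learning rate and does not decrease with the number of clients. Fisher weighting contributes a residual that can grow cubically in the Fisher condition number $\kappa$.

We improve both terms for the same algorithm under the same assumptions. The alignment error is only quadratic in the learning rate, with a coefficient proportional to $d^3$ for a model with $d$ parameters. A lower bound shows that the exponent 3 is optimal, and it determines the worst-case long-run error up to constants for Euclidean matching with one local step. The residual is at most linear in $\kappa$, and our bound on it is within a factor of four of the worst case. Finally, one subtraction at the server removes the residual. With $K$ clients, $E$ local steps and $T$ rounds, this gives the rate $O\big((KET)^{-1/2}\big)+O(T^{-2/3})$ for arbitrary bounded Fisher weights.

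## 1 Introduction

Averaging the models of $K$ clients reduces the variance of their gradient noise by a factor of $K$. This is the source of the *linear speedup* of FedAvg (McMahan et al., 2017), whose average squared gradient on smooth nonconvex losses has leading term $(KET)^{-1/2}$ (Yu et al., 2019; Koloskova et al., 2020).

Neuron alignment interferes with this argument. The server chooses its permutations after seeing the noisy models, and it chooses them to make the models agree. Noise that would have cancelled can therefore add up. Fisher weighting creates a second difficulty, because a weighted average of client updates need not vanish at a stationary point.

FedFiOT (Nguyen et al., 2026) uses both operations. Write $h=L_f\eta E$ for the normalized step size and $\mathcal R$ for the level of client heterogeneity and noise. The main theorem of that work charges order $\kappa h\mathcal R$ for alignment. It also leaves a residual of $12\kappa\beta_{\max}^2\mathcal R$, where $\beta_{\max}$ measures how uneven the Fisher weights are. Even with uniform weights, the resulting rate is $T^{-1/2}$ with no gain from additional clients.

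Our analysis replaces the loss by a nearby smooth function that alignment cannot increase. Our contributions are the following.

- We bound the long-run alignment error of FedFiOT by $O(\kappa Kd^3G^2h^2)$, where $G$ bounds the stochastic gradients. This holds for every group of parameter permutations that preserves the loss, and hence for networks of any depth (Theorem 1).
- We reduce the residual to $\min\{\kappa\beta_{\max}^2,(\sqrt\kappa-1)^2\}\mathcal R$, without assuming bounded gradients. As a function of $\kappa$, this is optimal within a factor of four (Theorems 1 and 2).
- We obtain linear speedup for FedFiOT when the aligned weights are uniform. With server-side error feedback, we obtain it for arbitrary Fisher weights (Corollary 1).
- For Euclidean matching, identical clients and one local step, we show that the worst-case long-run error is
$$\Theta\!\left(\frac{L_f\eta\sigma^2}{K}+\min\big\{L_f\eta\sigma^2,\ d^3L_f^2\eta^2G^2\big\}\right),$$
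where $\sigma^2$ is the noise variance (Theorem 3).

## 2 Related Works

### 2.1 Linear Speedup in Federated Learning

The standard analyses of local SGD (Yu et al., 2019; Koloskova et al., 2020) use averaging rules that do not depend on the gradient noise. They do not cover permutations computed from the uploads. Error feedback (Seide et al., 2014; Stich and Karimireddy, 2020) is the usual remedy for a biased update, and our server correction is an instance of it.

### 2.2 Permutation Invariance and Neuron Alignment

Matching neurons before averaging was developed by Yurochkin et al. (2019), Wang et al. (2020), Singh and Jaggi (2020) and Akash et al. (2022). The closest result to ours is Theorem 2 of Nguyen et al. (2026), recalled in Section 4.2. We are not aware of an earlier linear-speedup guarantee for such merges.

The bias caused by aligning noisy observations before averaging is known in shape statistics (Devilliers et al., 2016; Miolane et al., 2016). Those works study a single estimate, whereas we control how the bias accumulates during training.

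Two tools in our proof have earlier origins. The permutahedron is a classical object of majorization theory (Rado, 1952). Davis and Drusvyatskiy (2019) used an infimal convolution, the Moreau envelope, as a potential for stochastic methods.

### 2.3 Fisher-Weighted Model Fusion

Fisher merging is due to Matena and Raffel (2022). Jhunjhunwala et al. (2024) analyze a one-shot version for two-layer networks, and Chang et al. (2026) analyze Fisher-informed aggregation near a zero-residual solution. For client-side preconditioners, Liu (2026) exhibits a nonstationary fixed point and obtains a vanishing bound by shrinking the client-specific part of the preconditioner with the horizon. None of these guarantees includes an alignment step.

## 3 FedFiOT and a Server-Side Correction

### 3.1 Federated Model-Merging Setup

There are $K\ge2$ clients, all participating in every round. Their losses are $\mathcal L_k:\mathbb R^d\to\mathbb R$, and $\mathcal L=K^{-1}\sum_k\mathcal L_k$. Let $\mathcal P$ be a group of $d\times d$ permutation matrices such that $\mathcal L(\Pi W)=\mathcal L(W)$ for all $\Pi\in\mathcal P$. Consistent reorderings of hidden neurons form such a group. Unmarked norms are Euclidean, and $\|x\|_F^2=x^\top Fx$.

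In round $t$, client $k$ starts at the broadcast model $W_{k,0}^{(t)}=W^{(t)}$ and runs
$$W_{k,e+1}^{(t)}=W_{k,e}^{(t)}-\eta g_{k,e}^{(t)},\qquad e=0,\dots,E-1 .$$
It uploads $W_k^{(t)}=W_{k,E}^{(t)}$ and a diagonal Fisher estimate. We write $F_k^{(t)}$ for this estimate plus the damping $\lambda I$, where $\lambda>0$.

### 3.2 Joint Alignment and Aggregation

For models $U_1,\dots,U_K$ with damped Fisher matrices $F_1,\dots,F_K$, the merging objective is
$$\mathcal J(W,\Pi_{1:K})=\sum_{k=1}^K\|W-\Pi_kU_k\|^2_{\Pi_kF_k\Pi_k^\top}.$$
FedFiOT works through the layers, alternating an optimal assignment of neurons with a weighted average. It falls back to identity alignments if they have lower cost. Its output $W^+$ and permutations $\Pi_{1:K}\in\mathcal P^K$ therefore satisfy
$$W^+=\arg\min_W\mathcal J(W,\Pi_{1:K}),\qquad \mathcal J(W^+,\Pi_{1:K})\le\min_W\mathcal J(W,\mathbf I).\tag{1}$$
Our upper bounds use nothing about the merge except (1).

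### 3.3 Error Feedback for the Fisher Shift

We treat two algorithms together, using a flag $\chi\in\{0,1\}$. Set $B^{(0)}=0$ and $X^{(0)}=W^{(0)}$. In round $t$, the server merges the models
$$U_k^{(t)}=W_k^{(t)}-\chi B^{(t)}$$
according to (1), obtaining $W^{(t+1)}$ and $\Pi^{(t)}_{1:K}$. The *aligned mean* and the *Fisher shift* are
$$X^{(t+1)}=\frac1K\sum_k\Pi_k^{(t)}U_k^{(t)},\qquad B^{(t+1)}=W^{(t+1)}-X^{(t+1)} .$$

For $\chi=0$ this is FedFiOT, unchanged. For $\chi=1$ we call it FedFiOT-EF. Its server stores one additional vector, while the clients' work and the communication stay the same. The two algorithms coincide in the one-shot setting.

## 4 Theoretical Analysis

We first study a single round and then derive the stationarity guarantee. Proofs appear in Appendix A.

### 4.1 Local Training and Aggregation

**Assumptions.** We use the assumptions of Nguyen et al. (2026), except that $G=\infty$ is allowed.

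**Assumption 1 (Federated Optimization).** Every $\mathcal L_k$ is $L_f$-smooth, and $\mathcal L\ge\mathcal L^\star$. Given the past, the stochastic gradients are unbiased, are independent across clients, and have variance at most $\sigma^2$. At any query point, their norm is at most $G\in(0,\infty]$ almost surely. For all $W$,
$$\frac1K\sum_k\|\nabla\mathcal L_k(W)-\nabla\mathcal L(W)\|^2\le\zeta^2 .$$

**Assumption 2 (Fisher Bounds).** The diagonal entries of every $F_k^{(t)}$ lie in $[\lambda,\kappa\lambda]$.

The Fisher estimates and permutations may depend on all randomness up to and including their round. Let $\omega^{(t)}_{k,c}$ be the normalized Fisher weight of client $k$ at coordinate $c$ after alignment. Let $\beta_{\max}$ be an almost sure bound on $|K\omega_{k,c}^{(t)}-1|$ over all $k,c,t$. Define
$$\gamma=\eta E,\qquad h=L_f\gamma,\qquad \Delta=\mathcal L(W^{(0)})-\mathcal L^\star,$$
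$$\mathcal R=\zeta^2+\Big(1-\frac1K\Big)\frac{\sigma^2}{E},\qquad \theta=\min\big\{\sqrt\kappa\,\beta_{\max},\ \sqrt\kappa-1\big\}.$$
For a random vector $Z$, write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

**Dispersion of the client models.** The mean and dispersion before alignment are
$$Y^{(t)}=\frac1K\sum_kU_k^{(t)},\qquad V^{(t)}=\frac1K\sum_k\|U_k^{(t)}-Y^{(t)}\|^2 .$$
Let $N^{(t)}$ be the average over $k,e$ of $g^{(t)}_{k,e}-\nabla\mathcal L_k(W^{(t)}_{k,e})$. Let $D^{(t)}$ be the average of $\nabla\mathcal L_k(W^{(t)}_{k,e})-\nabla\mathcal L_k(W^{(t)})$. Then
$$Y^{(t)}=W^{(t)}-\chi B^{(t)}-\gamma\big(\nabla\mathcal L(W^{(t)})+D^{(t)}+N^{(t)}\big).\tag{2}$$

**Lemma 1 (Dispersion and Drift).** *Under Assumption 1, if $h\le1/4$, then*
$$\mathbb EV^{(t)}\le(1+2h)^2\gamma^2\mathcal R,\qquad \|N^{(t)}\|_{L^2}^2\le\frac{\sigma^2}{KE},\qquad \|D^{(t)}\|_{L^2}\le\frac{2h}3\|\nabla\mathcal L(W^{(t)})\|_{L^2}+2h\sqrt{\mathcal R}.$$

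**Effect of Fisher weighting.** In the next lemma, the first inequality is from Nguyen et al. (2026). The second sharpens their estimate $\kappa\beta_{\max}^2V^{(t)}$.

**Lemma 2 (Size of the Fisher Shift).** *Under Assumption 2,*
$$\frac1K\sum_k\|\Pi_k^{(t)}U_k^{(t)}-X^{(t+1)}\|^2\le\kappa V^{(t)},\qquad \|B^{(t+1)}\|^2\le\theta^2V^{(t)} .$$

**Effect of alignment.** For $\varepsilon>0$, let $P_\varepsilon$ be the permutahedron whose vertices are the rearrangements of $\big(\varepsilon(c-\frac{d+1}2)\big)_{c=1}^d$. It contains the origin, and each vertex has squared norm $\varepsilon^2(d^3-d)/12$. For a compact convex set $Q$ and a convex function $\varphi:\mathbb R^d\to\mathbb R$, define the envelope
$$\varphi^Q(x)=\min_{a\in Q}\varphi(x-a).$$

**Lemma 3 (Absorption of the Alignment Bias).** *Let $U_1,\dots,U_K$ have mean $Y$ and satisfy $\|U_k-Y\|_\infty\le\varepsilon/2$. Let $X=K^{-1}\sum_k\Pi_kU_k$ for arbitrary $\Pi_k\in\mathcal P$. Then every convex $\mathcal P$-invariant function $\varphi$ satisfies*
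$$\varphi^{P_\varepsilon}(X)\le\varphi^{P_\varepsilon}(Y).$$

For example, $U_1=(1,-1)$ and $U_2=(-1,1)$ have mean $Y=0$, but aligning them gives $X=(1,-1)$. Alignment raises the squared norm from 0 to 2. The envelope of the squared norm over $P_2$ is zero at both points.

Our loss is not convex, but it is a difference of two smooth, convex, invariant functions. Taking the envelope of each gives a substitute for the loss.

**Definition 1.** A differentiable function $\Psi$ is a *$(\delta,\alpha,\Gamma)$-potential* if, for all $x,y$ and all rounds $t$:

- (P1) $-\frac{L_f}2\|y-x\|^2\le\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle\le L_f\|y-x\|^2$;
- (P2) $\|\nabla\Psi(x)-\nabla\mathcal L(x)\|\le\delta$;
- (P3) $\Psi\ge\mathcal L^\star$ and $\Psi(W^{(0)})\le\mathcal L^\star+\Gamma$;
- (P4) $\Psi(X^{(t+1)})\le\Psi(Y^{(t)})+\alpha L_fV^{(t)}$ almost surely.

**Lemma 4 (Potentials for Aligned Averaging).** *Under Assumptions 1 and 2, potentials exist with the following parameters. Cases (ii) and (iii) require $G<\infty$.*

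| Case | $\delta$ | $\alpha$ | $\Gamma$ | $A^2$ |
|---|---|---|---|---|
| (i) | $0$ | $\kappa$ | $\Delta$ | not used |
| (ii) | $3L_fA$ | $0$ | $2\Delta+L_fA^2$ | $\frac13\kappa Kd^3\gamma^2G^2$ |
| (iii) | $3L_fA$ | $(\kappa-1)/2$ | $\Delta+L_fA\lVert W^{(0)}\rVert$ | $\frac43d^3\gamma^2G^2$ |

Case (i) is the loss itself, as in Nguyen et al. (2026). In case (ii), alignment never increases the potential, and the constants in (P1) do not depend on $d$. The dimension therefore stays out of the leading noise term.

### 4.2 Stationarity of Federated Training

Define
$$\mathcal G_T=\frac1{T+1}\sum_{t=0}^T\mathbb E\|\nabla\mathcal L(W^{(t)})\|^2 .$$
For FedFiOT with $h\le1/4$ and $G<\infty$, Nguyen et al. (2026, Theorem 2) prove
$$\mathcal G_T\le\frac{4\Delta}{\gamma T}+\frac{8L_f\eta\sigma^2}K+\frac32L_f^2\eta^2(E-1)^2G^2+\big[6(1+\kappa)h+12\kappa\beta_{\max}^2\big]\mathcal R_{\rm loc},\tag{3}$$
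where $\mathcal R_{\rm loc}=\mathcal R+L_f^2\eta^2(E-1)^2G^2/4$.

**Theorem 1 (Stationarity of FedFiOT and FedFiOT-EF).** *There is a universal constant $C$ such that, under Assumptions 1 and 2, for $0<h\le1/4$ and $T\ge1$,*
$$\sqrt{\mathcal G_T}\le(1-\chi)\,\theta\sqrt{\mathcal R}+C\left(\frac{\Delta}{\gamma T}+\frac{L_f\eta\sigma^2}{K}+\min\{\Xi_1,\Xi_2,\Xi_3\}\right)^{1/2},\tag{4}$$
*where*
$$\Xi_1=\kappa h\mathcal R,\qquad \Xi_2=\kappa Kd^3G^2h\Big(h+\frac1T\Big),$$
$$\Xi_3=(\kappa-1)h\mathcal R+d^3G^2h^2+\frac{d^{3/2}GL_f\|W^{(0)}\|}{T}.$$
*If $G=\infty$, we set $\Xi_2=\Xi_3=\infty$.*

With $\Xi_1$ alone, the square of (4) is at most a constant times the right side of (3), and no gradient bound is needed. The term $\Xi_2$ makes the alignment error second order. The term $\Xi_3$ removes the factor $K$ for Euclidean matching, where $\kappa=1$.

**Corollary 1 (Residual and Linear Speedup).** *Suppose Assumptions 1 and 2 hold.*

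*(a) For FedFiOT with fixed $E$ and $\eta=\Theta(T^{-1/2})$,*
$$\limsup_{T\to\infty}\mathcal G_T\le\min\{\kappa\beta_{\max}^2,(\sqrt\kappa-1)^2\}\,\mathcal R .$$

*(b) Consider FedFiOT with $\beta_{\max}=0$, or FedFiOT-EF with any Fisher weights. Let $M=\kappa Kd^3G^2<\infty$, $\Delta>0$ and $T^2\ge M/(L_f\Delta)$. Choose*
$$h=\min\left\{\frac14,\ \sqrt{\frac{L_f\Delta KE}{\sigma^2T}},\ \Big(\frac{L_f\Delta}{MT}\Big)^{1/3}\right\},$$
*omitting the middle entry if $\sigma=0$. Then, with a universal implied constant,*
$$\mathcal G_T=O\!\left(\sqrt{\frac{L_f\Delta\sigma^2}{KET}}+d\,(\kappa K)^{1/3}\Big(\frac{L_f\Delta G}{T}\Big)^{2/3}+\frac{L_f\Delta}T\right).\tag{5}$$

For every step size, and even when $\beta_{\max}=0$, the right side of (3) is at least of order $\sqrt{\kappa L_f\Delta(\zeta^2+\sigma^2/E)/T}$. The leading term of (5) gains a factor $\sqrt K$ and does not involve $\kappa$, $\zeta$ or $d$. It is the rate of minibatch SGD with batch size $KE$. Without gradient noise, the rate improves from $T^{-1/2}$ to $T^{-2/3}$.

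## 5 Lower Bounds

The results of this section concern the worst case permitted by Assumptions 1 and 2. Their losses and Fisher entries are constructed directly and do not come from a data set.

### 5.1 The Residual of Fisher Weighting

**Theorem 2 (Lower Bound on the Residual).** *Let $\zeta>0$ and $\kappa>1$, with $K/(\kappa+1)$ an integer. There is an instance satisfying Assumptions 1 and 2, with $\sigma=0$, $G<\infty$ and $\beta_{\max}=(\kappa-1)/2$, on which FedFiOT has*
$$\mathcal G_T\longrightarrow\frac{(\kappa-1)^2}{4\kappa}\,\zeta^2$$
*whenever $h\le1/4$ and $hT\to\infty$.*

Corollary 1(a) exceeds this value by a factor of at most $4\kappa/(\sqrt\kappa+1)^2$. This factor is less than four and tends to one as $\kappa\to1$. On the same instance, the residual in (3) is too large by a factor of $12\kappa^2$.

### 5.2 The Cost of Alignment

With scalar neurons and equal Fisher entries, an order-preserving assignment is always optimal. In the next theorem, FedFiOT breaks ties by sorting the reference layer once and matching every client to it in that order.

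**Theorem 3 (Lower Bound on the Alignment Error).** *Consider a bias-free network with one input, $m\ge2$ hidden neurons and one output, so that $d=2m$. Let $E=1$, $0<L_f\eta\le1/4$ and $0<2\sigma\le G<\infty$. There is an instance satisfying Assumptions 1 and 2, with $\zeta=0$ and $\kappa=1$, on which FedFiOT has*
$$\liminf_{T\to\infty}\mathcal G_T\ge\max\left\{\frac{L_f\eta\sigma^2}{2K},\ \min\Big\{\frac{L_f\eta\sigma^2}8,\ \frac{d^3L_f^2\eta^2G^2}{2048}\Big\}\right\}.$$

In this setting $\theta=0$, and Theorem 1 with $\Xi_1$ and $\Xi_3$ gives
$$\limsup_{T\to\infty}\mathcal G_T\le C^2\left(\frac{L_f\eta\sigma^2}K+\min\{L_f\eta\sigma^2,\ d^3L_f^2\eta^2G^2\}\right).$$
The two bounds agree up to universal constants. When $d^3L_f\eta G^2\ge\sigma^2$, alignment can cancel the entire benefit of averaging $K$ clients. A second-order alignment bound therefore needs the factor $d^3$. Letting $G$ grow with $d=4$ shows that it also needs more than bounded variance.

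## 6 Conclusion

For a fixed architecture, neuron alignment is a second-order perturbation of federated averaging, and it preserves linear speedup. The residual of Fisher weighting grows linearly in $\kappa$, and error feedback removes it.

The speedup is asymptotic, since the factor $d^3$ is very large for practical networks. Theorem 3 shows that avoiding this factor requires stronger assumptions. We have not shown that the factor $\kappa K$ in $\Xi_2$, or its dependence on $E$, is necessary. The exact worst-case constant in the residual also remains open.

## References

- A. K. Akash, S. Li and N. García Trillos (2022). Wasserstein barycenter-based model fusion and linear mode connectivity of neural networks. arXiv:2210.06671.
- Z. Chang, T. He and W. Hao (2026). Fisher-informed parameterwise aggregation for federated learning with heterogeneous data. arXiv:2601.13608.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*.
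- L. Devilliers, S. Allassonnière, A. Trouvé and X. Pennec (2016). Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent. arXiv:1608.03703.
- D. Jhunjhunwala, S. Wang and G. Joshi (2024). FedFisher: Leveraging Fisher information for one-shot federated learning. *AISTATS*.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi and S. U. Stich (2020). A unified theory of decentralized SGD with changing topology and local updates. *ICML*.
- J. Liu (2026). FedMIX-P: Mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515.
- M. Matena and C. Raffel (2022). Merging models with Fisher-weighted averaging. *NeurIPS*.
- B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
- N. Miolane, S. Holmes and X. Pennec (2016). Template shape estimation: correcting an asymptotic bias. arXiv:1610.01502.
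- Q. M. Nguyen, H. M. Ngo, B. Chowkwale, Y. Keshtkarjahromi and M. T. Thai (2026). FedFiOT: Fisher-weighted optimal transport for model merging in one-shot and few-round federated learning. arXiv:2611.06783.
- R. Rado (1952). An inequality. *Journal of the London Mathematical Society*.
- F. Seide, H. Fu, J. Droppo, G. Li and D. Yu (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.
- O. Shisha and B. Mond (1967). Bounds on differences of means. In *Inequalities*, Academic Press.
- S. P. Singh and M. Jaggi (2020). Model fusion via optimal transport. *NeurIPS*.
- S. U. Stich and S. P. Karimireddy (2020). The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*.
- H. Wang, M. Yurochkin, Y. Sun, D. Papailiopoulos and Y. Khazaeni (2020). Federated learning with matched averaging. *ICLR*.
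- H. Yu, S. Yang and S. Zhu (2019). Parallel restarted SGD with faster convergence and less communication. *AAAI*.
- M. Yurochkin, M. Agarwal, S. Ghosh, K. Greenewald, N. Hoang and Y. Khazaeni (2019). Bayesian nonparametric federated learning of neural networks. *ICML*.

# Supplementary Materials

## A Proofs

When the round $t$ is fixed, we drop its index and write $W^+,X^+,B^+$ for $W^{(t+1)},X^{(t+1)},B^{(t+1)}$. All iterates have finite second moments. This follows by induction from Lipschitz gradients, bounded variance and Lemma 2.

### A.1 Proof of Lemma 1

We compare the clients with gradient descent on the global loss. Let $w_0=W$ and $w_{e+1}=w_e-\eta\nabla\mathcal L(w_e)$. This trajectory is determined at the start of the round. Put
$$p_{k,j}=\nabla\mathcal L_k(w_j)-\nabla\mathcal L(w_j),\qquad \xi_{k,j}=g_{k,j}-\nabla\mathcal L_k(W_{k,j}),\qquad q_{k,j}=\nabla\mathcal L_k(W_{k,j})-\nabla\mathcal L_k(w_j).$$
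Then
$$W_{k,e}-w_e=-\eta\sum_{j<e}(p_{k,j}+\xi_{k,j}+q_{k,j}).\tag{6}$$
The errors $\xi_{k,j}$ are mutually orthogonal in $L^2$, and they are orthogonal to every $p_{k',j'}$. In particular, $\|N\|_{L^2}^2\le\sigma^2/(KE)$.

For a random $K$-tuple $(a_k)$, use the norm $[a_k]=(K^{-1}\sum_k\mathbb E\|a_k\|^2)^{1/2}$. Let $s=\max_{e\le E}[W_{k,e}-w_e]$. We have $[p_{k,j}]\le\zeta$ and $[q_{k,j}]\le L_fs$, so (6) gives
$$s\le\gamma\sqrt{\zeta^2+\sigma^2/E}+hs .$$
Since $K\ge2$, we have $\zeta^2+\sigma^2/E\le2\mathcal R$. Hence $s\le\frac43\gamma\sqrt{2\mathcal R}\le2\gamma\sqrt{\mathcal R}$.

Now take $e=E$ in (6) and subtract the client average. The left side becomes $U_k-Y$. On the right, the $p$ terms are already centered. Centering multiplies the squared norm of the noise term by $1-1/K$, and it does not increase the norm of the $q$ terms. Therefore
$$\sqrt{\mathbb EV}\le\gamma\sqrt{\mathcal R}+hs\le(1+2h)\gamma\sqrt{\mathcal R}.$$

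Finally,
$$D=\frac1{KE}\sum_{k,j}q_{k,j}+\frac1E\sum_{j<E}\big(\nabla\mathcal L(w_j)-\nabla\mathcal L(w_0)\big).$$
The first term has $L^2$ norm at most $L_fs\le2h\sqrt{\mathcal R}$. Smoothness gives $\|\nabla\mathcal L(w_j)\|\le(1+L_f\eta)^j\|\nabla\mathcal L(W)\|\le\frac43\|\nabla\mathcal L(W)\|$. It follows that
$$\|\nabla\mathcal L(w_j)-\nabla\mathcal L(w_0)\|\le\tfrac43L_f\eta j\,\|\nabla\mathcal L(W)\|.$$
Averaging over $j<E$ completes the proof. ∎

### A.2 Proof of Lemma 2

By (1),
$$\mathcal J(W^+,\Pi_{1:K})\le\mathcal J(Y,\mathbf I)\le\kappa\lambda KV.\tag{7}$$
The left side is at least $\lambda\sum_k\|\Pi_kU_k-W^+\|^2\ge\lambda\sum_k\|\Pi_kU_k-X^+\|^2$. This proves the first claim.

Fix a coordinate $c$. Let $f_k$ be the aligned Fisher entries at $c$, let $\bar f$ be their mean, and let $x_k=(\Pi_kU_k-W^+)_c$. Optimality of $W^+$ gives $\sum_kf_kx_k=0$. Thus
$$-B^+_c=\frac1K\sum_kx_k=\frac1K\sum_k\Big(1-\frac{f_k}{\bar f}\Big)x_k .$$
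By Cauchy–Schwarz,
$$(B^+_c)^2\le S_c\cdot\frac1K\sum_kf_kx_k^2,\qquad S_c=\frac1K\sum_k\frac{(1-f_k/\bar f)^2}{f_k}=\frac1K\sum_k\frac1{f_k}-\frac1{\bar f}.$$
Because $f_k/\bar f=K\omega_{k,c}$, the first expression gives $S_c\le\beta_{\max}^2/\lambda$.

The second expression is bounded by an inequality of Shisha and Mond (1967), whose proof we include. On $[\lambda,\kappa\lambda]$, convexity gives $1/f\le(\lambda+\kappa\lambda-f)/(\kappa\lambda^2)$. By the AM–GM inequality,
$$S_c\le\frac{1+\kappa}{\kappa\lambda}-\frac{\bar f}{\kappa\lambda^2}-\frac1{\bar f}\le\frac{(\sqrt\kappa-1)^2}{\kappa\lambda}.$$
Hence $S_c\le\theta^2/(\kappa\lambda)$. Summing over $c$ and using (7) gives $\|B^+\|^2\le\theta^2V$. ∎

### A.3 Proof of Lemma 3

Let $\xi_k=U_k-Y$, so that $\sum_k\xi_k=0$. We claim that the affine map
$$\Lambda(a)=\frac1K\sum_k\Pi_k(a+\xi_k)$$
sends $P_\varepsilon$ into itself. It suffices to check this at a vertex $v$.

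Distinct entries of $v$ differ by at least $\varepsilon$, and $\|\xi_k\|_\infty\le\varepsilon/2$. Every $v+\xi_k$ is therefore weakly ordered in the same way as $v$. Given $q\in\mathbb R^d$, let $q^*$ be the rearrangement of $q$ with this order. The rearrangement inequality gives
$$\langle q,\Pi_k(v+\xi_k)\rangle\le\langle q^*,v+\xi_k\rangle .$$
Averaging over $k$ cancels the $\xi_k$ on the right, so
$$\langle q,\Lambda(v)\rangle\le\langle q^*,v\rangle\le\max_{b\in P_\varepsilon}\langle q,b\rangle .$$
Since $q$ is arbitrary and $P_\varepsilon$ is closed and convex, $\Lambda(v)\in P_\varepsilon$.

Now let $a$ attain the minimum defining $\varphi^{P_\varepsilon}(Y)$. We have $X-\Lambda(a)=K^{-1}\sum_k\Pi_k(Y-a)$. Convexity and invariance give
$$\varphi^{P_\varepsilon}(X)\le\varphi\big(X-\Lambda(a)\big)\le\frac1K\sum_k\varphi\big(\Pi_k(Y-a)\big)=\varphi^{P_\varepsilon}(Y).\qquad∎$$

### A.4 Proof of Lemma 4

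Write $V'=K^{-1}\sum_k\|\Pi_kU_k-X^+\|^2$. By Lemma 2, $V'\le\kappa V$.

**Case (i).** Take $\Psi=\mathcal L$. Only (P4) needs proof, and we use the argument of Nguyen et al. (2026). Smoothness at $X^+$, invariance, and smoothness at $Y$ give
$$\mathcal L(X^+)\le\frac1K\sum_k\mathcal L(\Pi_kU_k)+\frac{L_f}2V'\le\mathcal L(Y)+\frac{L_f}2(V+V')\le\mathcal L(Y)+\kappa L_fV .$$

**Smoothness of envelopes.** Let $\varphi$ be convex and $\mu$-smooth, and let $Q$ be compact and convex. Let $a$ attain the minimum in $\varphi^Q(x)$, and put $q=\nabla\varphi(x-a)$. First-order optimality gives $\langle q,a-b\rangle\ge0$ for all $b\in Q$. Hence, for any $y$ and any $b\in Q$,
$$\varphi(y-b)\ge\varphi(x-a)+\langle q,y-x\rangle+\langle q,a-b\rangle\ge\varphi^Q(x)+\langle q,y-x\rangle .$$
Combining this with $\varphi^Q(y)\le\varphi(y-a)$ yields
$$0\le\varphi^Q(y)-\varphi^Q(x)-\langle q,y-x\rangle\le\frac\mu2\|y-x\|^2.\tag{8}$$
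In particular, $\varphi^Q$ is differentiable and $\nabla\varphi^Q(x)=q$.

**The construction.** Define
$$\varphi_1=\mathcal L+\frac{L_f}2\|\cdot\|^2,\qquad\varphi_2=\frac{L_f}2\|\cdot\|^2 .$$
Both functions are convex and invariant, with smoothness constants $2L_f$ and $L_f$. Let $P=P_\varepsilon$ and $A=\varepsilon\sqrt{d^3/12}$. The ball $\mathbb B_A$ of radius $A$ about the origin contains $P$. For $Q\in\{P,\mathbb B_A\}$, set
$$\Psi=\varphi_1^P-\varphi_2^Q .$$
Property (P1) follows from (8). If $a\in P$ and $b\in Q$ are the two minimizers at $x$, then
$$\nabla\Psi(x)=\nabla\mathcal L(x-a)+L_f(b-a).$$
Thus (P2) holds with $\delta=3L_fA$. Since $a\in Q$, we also have
$$\Psi(x)\ge\varphi_1(x-a)-\varphi_2(x-a)=\mathcal L(x-a)\ge\mathcal L^\star .$$

It remains to check (P4) and the value of $\Gamma$. The gradient bound gives $\|W_k-W\|\le\gamma G$. Hence $V\le\gamma^2G^2$ and $\|U_k-Y\|\le2\gamma G$.

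**Case (ii).** Take $\varepsilon=2\sqrt{\kappa K}\,\gamma G$ and $Q=P$. For every $k$,
$$\|U_k-Y\|\le\sqrt{KV}\le\varepsilon/2,\qquad\|\Pi_kU_k-X^+\|\le\sqrt{KV'}\le\varepsilon/2 .$$
Lemma 3 gives $\varphi_1^P(X^+)\le\varphi_1^P(Y)$. Applying it to the models $\Pi_kU_k$ with permutations $\Pi_k^{-1}$ gives $\varphi_2^P(Y)\le\varphi_2^P(X^+)$. Hence $\Psi(X^+)\le\Psi(Y)$.

At $x=W^{(0)}$, the minimizer $b$ is feasible for $\varphi_1^P$. Using $\|\nabla\mathcal L(x)\|^2\le2L_f\Delta$, we obtain
$$\Psi(x)\le\mathcal L(x-b)\le\mathcal L(x)+A\|\nabla\mathcal L(x)\|+\frac{L_f}2A^2\le\mathcal L^\star+2\Delta+L_fA^2 .$$

**Case (iii).** Take $\varepsilon=4\gamma G$ and $Q=\mathbb B_A$. Lemma 3 again gives $\varphi_1^P(X^+)\le\varphi_1^P(Y)$. Permutations preserve norms, so
$$\|Y\|^2-\|X^+\|^2=V'-V\le(\kappa-1)V .$$
Here $\varphi_2^Q(x)=\frac{L_f}2(\|x\|-A)_+^2$. The map $s\mapsto(\sqrt s-A)_+^2$ is nondecreasing and 1-Lipschitz. Therefore $\varphi_2^Q(Y)-\varphi_2^Q(X^+)\le\frac{L_f}2(\kappa-1)V$, which proves (P4).

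Finally, $0\in P$ gives
$$\Psi(x)\le\mathcal L(x)+\frac{L_f}2\big(\|x\|^2-(\|x\|-A)_+^2\big)\le\mathcal L(x)+L_fA\|x\|.\qquad∎$$

### A.5 Proof of Theorem 1

Assumption 1 remains true if $\sigma$ and $\zeta$ are replaced by their minima with $G$. The right side of (4) is nondecreasing in both. We may therefore assume $\mathcal R\le2G^2$.

Let $\Psi$ be a $(\delta,\alpha,\Gamma)$-potential, and define
$$r=(1+2h)\sqrt{\mathcal R},\qquad f=(1-\chi)\theta r,$$
$$\tau=\delta+h(1+\theta)\sqrt{\mathcal R}+\sqrt{\frac{h\sigma^2}{KE}}+\sqrt{\alpha h\mathcal R}.$$
We will show that
$$\sqrt{\mathcal G_T}\le(1-\chi)\theta\sqrt{\mathcal R}+51\tau+2\sqrt{\frac\Gamma{\gamma T}}.\tag{9}$$

**One round.** Fix $t$, and let $g=\|\nabla\mathcal L(W)\|_{L^2}$ and
$$Z=W-\chi B=X+(1-\chi)B .$$
Lemmas 1 and 2 give $\mathbb EV\le\gamma^2r^2$ and $\|B\|_{L^2}\le\gamma\theta r$. By (P2),
$$\|\nabla\Psi(Z)-\nabla\mathcal L(W)\|_{L^2}\le\delta':=\delta+h\theta r .$$

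Apply (P1) at $Z$, using the upper bound for $Y$ and the lower bound for $X$. Together with (P4), this gives
$$\Psi(X^+)-\Psi(X)\le\langle\nabla\Psi(Z),Y-X\rangle+L_f\|Y-Z\|^2+(1-\chi)\frac{L_f}2\|B\|^2+\alpha L_fV .$$
By (2), $Y-Z=-\gamma(\nabla\mathcal L(W)+D+N)$, and $Y-X=(Y-Z)+(1-\chi)B$. The point $Z$ is determined at the start of the round, so $\mathbb E\langle\nabla\Psi(Z),N\rangle=0$. Taking expectations and using Cauchy–Schwarz,
$$\begin{aligned}\frac{\mathbb E\Psi(X^+)-\mathbb E\Psi(X)}\gamma\le{}&-g^2+\delta'g+(g+\delta')\big(\|D\|_{L^2}+f\big)\\&+h\big(g+\|D\|_{L^2}+\|N\|_{L^2}\big)^2+\frac{hf^2}2+\alpha hr^2 .\end{aligned}$$

Since $h\le1/4$, we have $r\le\frac32\sqrt{\mathcal R}$. Lemma 1 and the definition of $\tau$ then give
$$\delta'\le\tfrac32\tau,\qquad hf\le\tfrac32\tau,\qquad \alpha hr^2\le\tfrac94\tau^2,\qquad\|D\|_{L^2}\le\tfrac23hg+2\tau,$$
$$\sqrt h\,\big(g+\|D\|_{L^2}+\|N\|_{L^2}\big)\le\tfrac76\sqrt h\,g+2\tau .$$
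After substitution, the coefficient of $hg^2$ is $\frac23+\frac{49}{36}<3$. The coefficient of $g\tau$ is at most $\frac32+2+\frac14+\frac73<7$. Those of $f\tau$ and $\tau^2$ are at most $\frac94$ and $\frac{37}4$. Hence
$$\frac{\mathbb E\Psi(X^+)-\mathbb E\Psi(X)}\gamma\le-(1-3h)g^2+(f+7\tau)g+3f\tau+10\tau^2.\tag{10}$$

**Telescoping.** To include $W^{(T)}$, append a hypothetical round $t=T$ with identity alignments. In that round $X^{(T+1)}=Y^{(T)}$, so (P4) holds. Sum (10) over $t=0,\dots,T$ and use (P3). The average of $g$ over the rounds is at most $x:=\sqrt{\mathcal G_T}$, so
$$(1-3h)x^2-(f+7\tau)x\le3f\tau+10\tau^2+\frac\Gamma{\gamma T}.$$

Write $x=(f+7\tau)/(1-3h)+s$. If $s>3\tau$, the left side equals
$$(f+7\tau)s+(1-3h)s^2\ge3f\tau+21\tau^2+s^2/4,$$
and so $s\le2\sqrt{\Gamma/(\gamma T)}$. In all cases, $s\le3\tau+2\sqrt{\Gamma/(\gamma T)}$. Moreover,
$$\frac{f+7\tau}{1-3h}\le f+12hf+28\tau\le f+46\tau,\qquad f\le(1-\chi)\theta\sqrt{\mathcal R}+2\tau .$$
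This proves (9).

**The three potentials.** Since $1+\theta\le\sqrt\kappa$,
$$\tau^2\le4\Big(\delta^2+\kappa h^2\mathcal R+\frac{L_f\eta\sigma^2}K+\alpha h\mathcal R\Big).$$
We insert each case of Lemma 4.

- In case (i), $\delta=0$, $\Gamma=\Delta$, and $\kappa h^2\mathcal R+\alpha h\mathcal R\le2\Xi_1$.
- In case (ii), $\alpha=0$, $\delta^2=3\kappa Kd^3G^2h^2$ and $\kappa h^2\mathcal R\le2\kappa G^2h^2$. Also,
$$\frac\Gamma{\gamma T}=\frac{2\Delta}{\gamma T}+\frac{\kappa Kd^3G^2h}{3T}.$$
- In case (iii), $\delta^2=12d^3G^2h^2$ and $\kappa h^2\mathcal R+\alpha h\mathcal R\le(\kappa-1)h\mathcal R+2G^2h^2$. Also,
$$\frac\Gamma{\gamma T}\le\frac\Delta{\gamma T}+\frac{2d^{3/2}GL_f\|W^{(0)}\|}T .$$

In the $i$-th case, $\tau^2+\Gamma/(\gamma T)$ is at most a universal constant times $\Delta/(\gamma T)+L_f\eta\sigma^2/K+\Xi_i$. Choosing the best case in (9) gives (4). ∎

### A.6 Proof of Corollary 1

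For (a), use $\Xi_1$. The second summand in (4) tends to zero.

For (b), the first summand in (4) vanishes. Using $\Xi_2$,
$$\mathcal G_T\le C^2\left(\frac{L_f\Delta}{hT}+\frac{h\sigma^2}{KE}+Mh\Big(h+\frac1T\Big)\right).$$
Let $h_1,h_2,h_3$ be the three entries in the definition of $h$. The condition on $T$ is equivalent to $1/T\le h_3$, so the last term is at most $2Mh_3^2$. Bound the first term by using $1/h\le\sum_i1/h_i$, and the second by using $h\le h_2$. This gives (5). ∎

### A.7 Proof of Theorem 2

Take $d=1$, so that no neuron is permuted. Let $\psi(0)=0$, and let $\psi'(w)$ be $L_fw$ clipped to $[-\zeta\sqrt\kappa,\zeta\sqrt\kappa]$. Set $\mathcal L_k(w)=\psi(w)+b_kw$ and use exact gradients. There are two groups of clients:

- $K/(\kappa+1)$ clients have $b_k=\zeta\sqrt\kappa$ and damped Fisher value $\kappa\lambda$;
- the others have $b_k=-\zeta/\sqrt\kappa$ and damped Fisher value $\lambda$.

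The $b_k$ have mean zero and mean square $\zeta^2$. Thus $\mathcal L=\psi\ge0$, and both assumptions hold with $G=2\zeta\sqrt\kappa$. Each group has total aggregation weight $1/2$. Hence $\beta_{\max}=(\kappa-1)/2$, and the weighted mean of the $b_k$ is $b=\zeta(\kappa-1)/(2\sqrt\kappa)$.

Start at $W^{(0)}=0$. Local steps and merges preserve the interval $|w|\le\zeta\sqrt\kappa/L_f$, on which $\psi$ is quadratic. With $\rho=(1-L_f\eta)^E\le e^{-h}$, we obtain
$$W^{(t+1)}=\rho W^{(t)}-(1-\rho)\frac b{L_f},\qquad\nabla\mathcal L(W^{(t)})=-(1-\rho^t)\,b .$$
It follows that $\mathcal G_T\to b^2$ as $hT\to\infty$. ∎

### A.8 Proof of Theorem 3

**The instance.** Write $W=(u,v)\in\mathbb R^m\times\mathbb R^m$ for the incoming and outgoing weights, and start at $W^{(0)}=0$. All damped Fisher entries equal $\lambda$. Every client has the invariant, $L_f$-smooth loss
$$\mathcal L(u,v)=\begin{cases}\frac{L_f}2\|u\|^2,&\|u\|\le G/(2L_f),\\[2pt]\frac G2\|u\|-\frac{G^2}{8L_f},&\text{otherwise}.\end{cases}$$

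At a query point, choose by a fixed rule a pair $i\ne j$ that minimizes $|u_i-u_j|$. Define
$$n=\frac{e_i-e_j}{\sqrt2},\qquad z=(1-L_f\eta)\langle n,u\rangle,\qquad s=\begin{cases}\max\{\sigma,\,2|z|/\eta\},&|z|\le\eta G/4,\\ \sigma,&\text{otherwise}.\end{cases}$$
The gradient noise in the $u$ coordinates is $\xi n$. Here $\xi=\pm s$ with probability $\sigma^2/(2s^2)$ each, and $\xi=0$ otherwise. There is no noise in $v$.

The noise has mean zero, variance $\sigma^2$ and norm at most $G/2$. Since $\|\nabla\mathcal L\|\le G/2$, Assumption 1 holds. Local steps and merges preserve $v=0$ and the ball $\|u\|\le G/(2L_f)$. Client $k$ therefore uploads
$$u_k'=(1-L_f\eta)u-\eta\xi_kn .$$

**The merge.** At every inner iteration, FedFiOT puts all uploads in a common sorted order. By the rearrangement inequality, this maximizes every inner product $\langle\Pi_ku'_k,\Pi_{k'}u'_{k'}\rangle$, and hence the norm of the aligned mean. The merging cost is $\lambda\big(\sum_k\|u'_k\|^2-K\|u^+\|^2\big)$, where $u^+$ is the merged layer. The identity merge can therefore be retained only if it has the same norm. In either case,
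$$\|u^+\|=\max_{\Pi_{1:K}}\Big\|\frac1K\sum_k\Pi_ku'_k\Big\| .$$

Swapping neurons $i$ and $j$ reverses the component along $n$ and fixes its orthogonal complement. Apply this swap to exactly those clients with $z-\eta\xi_k<0$. This shows that
$$\|u^+\|^2\ge(1-L_f\eta)^2\|u\|^2-z^2+S^2,\qquad S=\frac1K\sum_k|z-\eta\xi_k|.\tag{11}$$

**The gain in one round.** Condition on $u$. Since $S\ge|K^{-1}\sum_k(z-\eta\xi_k)|$,
$$\mathbb ES^2\ge z^2+\eta^2\sigma^2/K.\tag{12}$$
We also have $\mathbb ES^2\ge(\mathbb E|z-\eta\xi|)^2$, which we evaluate in two cases.

- If $|z|\le\eta\sigma/2$, then $s=\sigma$ and $\mathbb E|z-\eta\xi|=\eta\sigma$. Hence $\mathbb ES^2-z^2\ge\frac34\eta^2\sigma^2$.
- If $\eta\sigma/2<|z|\le\eta G/4$, then $\eta s=2|z|$ and $\mathbb E|z-\eta\xi|=(1+\sigma^2/s^2)|z|$. Hence $\mathbb ES^2-z^2\ge2\sigma^2z^2/s^2=\frac12\eta^2\sigma^2$.

For $|z|>\eta G/4$, (12) shows that $\mathbb ES^2-z^2\ge0$. Thus, for every $z$,
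$$\mathbb ES^2-z^2\ge\frac{\eta^2\sigma^2}2\Big(1-\frac{16z^2}{\eta^2G^2}\Big).\tag{13}$$

Let $\mu=|u_i-u_j|$ be the smallest gap. The sorted entries of $u$ in positions $a<b$ differ by at least $(b-a)\mu$, so
$$\|u\|^2\ge\frac1m\sum_{a<b}(b-a)^2\mu^2=\frac{m^3-m}{12}\mu^2\ge\frac{m^3}{16}\mu^2 .$$
Consequently, $z^2\le\mu^2/2\le8\|u\|^2/m^3$.

**The long-run average.** Let $y_t=\mathbb E\|u^{(t)}\|^2$. Combining (11) with (12) and with (13) gives
$$y_{t+1}-y_t\ge\frac{\eta^2\sigma^2}K-2L_f\eta\,y_t,$$
$$y_{t+1}-y_t\ge\frac{\eta^2\sigma^2}2-\Big(2L_f\eta+\frac{64\sigma^2}{m^3G^2}\Big)y_t .$$
The sequence $y_t$ is bounded, so the time averages of the left sides tend to zero. Therefore
$$\liminf_{T\to\infty}\frac1{T+1}\sum_{t=0}^Ty_t\ge\max\left\{\frac{\eta\sigma^2}{2L_fK},\ \min\Big\{\frac{\eta\sigma^2}{8L_f},\ \frac{m^3\eta^2G^2}{256}\Big\}\right\}.$$
Since $\mathbb E\|\nabla\mathcal L(W^{(t)})\|^2=L_f^2y_t$ and $m=d/2$, the theorem follows. ∎
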